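# Complexity of Scaled Stationary Points in Non-Lipschitz Minimization without Bounded Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** The complexity bounds of Bian, Chen and Ye for minimizing a smooth function plus a non-Lipschitz concave penalty assume bounded level sets. We determine the cost of dropping this assumption. Suppose that the smooth term has a Lipschitz gradient and that the initial optimality gap is at most $\Delta$. We give a randomized algorithm that finds an $\epsilon$ scaled first order stationary point, no worse than the starting point, with $\exp((\frac12+o(1))\Delta/\epsilon)$ expected evaluations, uniformly in the dimension $n$. For six standard penalties, every $n\ge2$ and a suitable fixed starting point, the constant $\frac12$ is optimal, even if derivatives of all orders are available. In fixed dimension, with a Lipschitz Hessian and a smooth penalty, the same constant holds for second order points. If the smooth term is convex and the penalty has bounded scaled curvature, $O(\epsilon^{-4})$ evaluations suffice for first order points. Our algorithm also finds an ordinary $\epsilon$ stationary point of a lower bounded function with Lipschitz gradient on $\mathbb R^3$ in $\tilde O(\epsilon^{-3/2})$ expected evaluations.

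**Keywords** non-Lipschitz optimization · scaled stationary point · oracle complexity · unbounded level set · randomized algorithm

**Mathematics Subject Classification** 90C30 · 90C26 · 90C60

## 1 Introduction

We study the problem

$$\min\ f(x)=H(x)+\sum_{i=1}^n\psi(x_i)\quad\text{s.t.}\quad x\in\Omega=\mathbb R^n_+,\qquad \psi(t)=\lambda\varphi(t^p).\tag{1}$$

Here $H$ has a Lipschitz gradient, $\lambda>0$ and $0<p<1$. The function $\varphi\ge0$ is continuous and concave on $[0,\infty)$, vanishes at $0$, and is $C^1$ on $(0,\infty)$. It is therefore nondecreasing, and $\psi$ is concave.

Bian, Chen and Ye [3] list six standard penalties. The first three are $\varphi_1(s)=s$, $\varphi_2(s)=\log(1+\alpha s)$ and $\varphi_3(s)=\alpha s/(1+\alpha s)$. The others are the hard thresholding, SCAD and minimax concave penalties $\varphi_4,\varphi_5,\varphi_6$, which have Lipschitz derivatives and are constant for large $s$.

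With $X=\operatorname{diag}(x)$, stationarity is measured in [3] by $\|X\nabla f(x)\|_\infty$. The analysis there assumes that $\|x\|_\infty\le R$ on the level set of the starting point $x^0$. This can fail in the intended applications, because $\varphi_3,\dots,\varphi_6$ are bounded. For example, after the variable splitting $x=x^+-x^-$ used in [3], the objective is bounded along the ray $x^+=x^-=te_n$.

For the unscaled gradient, such an assumption is unnecessary: steepest descent needs only a bound $\Delta$ on $f(x^0)-\inf f$. This suggests the following question.

*How many evaluations are needed to find an $\epsilon$ scaled stationary point with $f(x)\le f(x^0)$ when the gap is bounded but the level set need not be?*

The condition $f(x)\le f(x^0)$ is needed because the origin is always scaled stationary. We first review the related results.

**Scaled stationarity.** The two algorithms of [3] take $O(R^2\epsilon^{-2})$ and $O(R^6\epsilon^{-3/2})$ iterations. Haeser, Liu and Ye [10] obtain stronger optimality conditions, again on bounded feasible or level sets. O'Neill and Wright [13] replace the scaling $x_i$ by $\min\{x_i,1\}$, which weakens the condition on large coordinates. Points with small $(1+\|x\|)\|\nabla f(x)\|$ go back to Cerami [8], and their existence follows from Ekeland's principle [9]. We know of no analysis of the cost of finding them.

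**Unscaled stationarity, high dimension.** Carmon, Duchi, Hinder and Sidford [7] proved that the orders $\epsilon^{-2}$ and $\epsilon^{-3/2}$ are optimal for Lipschitz gradients and Lipschitz Hessians, respectively.

**Unscaled stationarity, low dimension.** Vavasis [14] and Bubeck and Mikulincer [6] gave faster methods on a cube, and lower bounds in the plane. On $\mathbb R^n$, Hollender and Zampetakis [12] obtained the deterministic bound $O(\epsilon^{-(n-1)})$, which is optimal for $n=2$. For $n=3$ it matches steepest descent, and they asked for any progress in that dimension.

We show that, under the assumptions in Table 1, the answer to our question is $\exp((\frac12+o(1))\Delta/\epsilon)$. The constant $\frac12$ is the same in every dimension $n\ge2$, and higher derivatives do not lower it. The first order algorithm of [3] can need $e^{2\Delta/\epsilon}$ iterations, about the fourth power of the optimum.

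| Setting | Evaluations | Source |
|---|---|---|
| first order, level set of radius $R$ | $O(R^2\epsilon^{-2})$ | [3] |
| first order, any $n$, randomized | $\exp(M/2+O(\sqrt{M\log M}))$ | Theorem 1 |
| first order, any $n$, convex $H$, $\varphi_2,\dots,\varphi_6$ | $O(\epsilon^{-4})$ | Theorem 2 |
| second order, fixed $n$, Lipschitz $\nabla^2H$, $\varphi_1,\varphi_2,\varphi_3$, randomized | $\exp(M/2+O_n(\sqrt M))$ | Theorem 3 |
| lower bound, $n\ge2$, $\varphi_1,\dots,\varphi_6$, suitable fixed $x^0$ | at least $cM^{-3}e^{M/2}$ | Theorem 4 |

Table 1: Worst-case complexity of (1), where $M=\Delta/\epsilon$

The upper bound comes from confining the search to a region on which the product of the large coordinates is at most about $e^M$, and then searching at a cost of about the square root of that product. The square root comes from Aldous's random sampling idea for discrete local search [1]. We apply it on a hierarchy of grids, with accumulated quadratic perturbations as in the Borwein–Preiss principle [4]. Like [6, 12], we trap the iterates, but our traps are flooded components of level sets rather than boxes.

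Sections 2 and 3 treat first and second order points. Section 4 proves the lower bound.

Throughout, $e_n=(1,\dots,1)^T$, $\|\cdot\|$ is the Euclidean norm, and $\epsilon$ is sufficiently small. Entries of $X\nabla f(x)$ and $X\nabla^2f(x)X$ that involve a zero coordinate are zero. An *evaluation* returns $H$ and $\nabla H$ at one point, and also $\nabla^2H$ in Section 3. Only evaluations are counted. Algorithms know $\psi$ and the constants in the assumptions. Constants in $O(\cdot)$ may depend on these, but depend on $n$ only where we write $O_n$.

## 2 First Order Method

The following assumption is in force in Sections 2 and 3.

**Assumption 2.1** $\nabla H$ is $\beta$-Lipschitz on $\Omega$, $f(x^0)-\inf_\Omega f\le\Delta$, and $\|x^0\|_\infty\le R_0$, where $\beta,R_0\ge1$.

**Definition 1** A point $x\in\Omega$ is a *first order solution* if $f(x)\le f(x^0)$ and $\|X\nabla f(x)\|_\infty\le\epsilon$. It is a *second order solution* if also $X\nabla^2f(x)X\succeq-\sqrt\epsilon\,I_n$.

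### 2.1 A Potential Function

Call $P$ *$b$-semiconcave* if $P-\frac b2\|\cdot\|^2$ is concave. Let $\omega(t)=0$ for $t\le R_0$, and

$$\omega(t)=\int_{R_0}^t(1-R_0/s)^2\,\frac{ds}s\qquad(t\ge R_0).$$

Direct calculation shows that $\omega''$ is Lipschitz, that $\omega(t)\ge\log(t/R_0)-\frac32$, and that

$$0\le t\omega'(t)\le1,\qquad t^2|\omega''(t)|\le1,\qquad 1+t\le9R_0e^{\omega(t)}.\tag{2}$$

For $0<\mu<\epsilon$, put $\sigma=\epsilon-\mu$ and

$$P_0(x)=f(x)+\mu\sum_{i=1}^n\omega(x_i).\tag{3}$$

This function is $(\beta+1)$-semiconcave, and $P_0(x^0)-\inf P_0\le\Delta$.

**Lemma 1** *If $P_0(x)\le P_0(x^0)$, then $\sum_i\omega(x_i)\le\Delta/\mu$, and every index set $J$ satisfies*

$$\prod_{i\in J}(1+x_i)\le(9R_0)^{|J|}e^{\Delta/\mu}.$$

*If in addition $\|X\nabla P_0(x)\|_\infty\le\sigma$, then $x$ is a first order solution.*

*Proof* Since $P_0(x^0)=f(x^0)$, we have $0\le\mu\sum_i\omega(x_i)\le f(x^0)-f(x)\le\Delta$. The rest follows from (2). ∎

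### 2.2 Sampling and Flooding Algorithm

In this subsection, $P_0$ is any continuous $b$-semiconcave function on $\Omega$, with $b\ge1$, whose partial derivative $\partial_iP_0(x)$ exists when $x_i>0$. We assume that $P_0(x^0)-\inf P_0\le\Delta$ and

$$\prod_{i=1}^n(1+x_i)\le V\quad\text{on}\quad\mathcal L=\{x\in\Omega:P_0(x)\le P_0(x^0)\}.\tag{4}$$

We treat the orders $r=1,2$ together. A point $x$ is *$\tau$-stationary for $P$* if $\|X\nabla P(x)\|_\infty\le\tau$ and, when $r=2$, also $X\nabla^2P(x)X\succeq-2\tau I_n$.

Given $\sigma\in(0,1]$, $B\ge3$ and an integer $K\ge1$, define for $k\le K$

$$\eta=\frac\sigma{K+1},\qquad\delta_k=\frac\eta4B^{2(k-K)},\qquad w_k=\sqrt{\frac{\delta_{k-1}}{bn}},\qquad\theta_k=\Big(\frac{4\delta_k}\eta\Big)^{1/r}.$$

The *perturbation of level $k$ at $x$* is

$$q(y)=\delta_k\sum_{i=1}^n\frac{(y_i-x_i)^2}{\rho_i^2},\qquad\rho_i=\theta_kx_i+\sqrt{2K\delta_k/b}.\tag{5}$$

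Since $\nabla^2q\preceq(b/K)I_n$, adding at most $K$ perturbations to $P_0$ gives a $2b$-semiconcave function.

If $y\in\Omega$ and $q(y)\le\delta_k$, then $|y_i-x_i|\le\rho_i$ and $y_i/\rho_i\le2/\theta_k$. Hence

$$|y_i\partial_iq(y)|\le4\delta_k/\theta_k\le\eta,\qquad\text{and for }r=2,\quad y_i^2\partial_i^2q(y)\le8\delta_k/\theta_k^2=2\eta.\tag{6}$$

**Lemma 2** *Let $P$ be $2b$-semiconcave and $y\in\Omega$. A cell of the grid $w_k\mathbb Z^n_+$ containing $y$ has a vertex $\hat y$ with $P(\hat y)\le P(y)+\delta_{k-1}/4$.*

*Proof* Round $y$ to a random vertex $z$ with $\mathbb Ez=y$. Jensen's inequality for $P-b\|\cdot\|^2$ gives
$$\mathbb EP(z)\le P(y)+b\,\mathbb E\|z-y\|^2\le P(y)+bnw_k^2/4.\qquad∎$$

We will choose $K$ large enough for the following property to hold.

**(L)** Let $P$ be $P_0$ plus at most $K$ perturbations, and suppose that $x\in\mathcal L$ is not $\eta$-stationary for $P$. Then one evaluation at $x$ yields $y\in\Omega$ such that $P(y)\le P(x)-\delta_0$ and $P\le P(x)$ on the segment $[x,y]$.

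> **Sampling and Flooding Algorithm** $\mathrm{SF}(k,P,x,D)$
>
> 0. If $k=0$, return $x$ if it is $\eta$-stationary for $P$, and otherwise return the point given by (L).
> 1. *Sample.* Let $Q=P+q$, with $q$ as in (5), and let $G=\{z\in w_k\mathbb Z_+^n:|z_i-x_i|\le\rho_i\ \forall i\}$. Draw $\lceil\sqrt{|G|}\rceil$ independent uniform points of $G$. Let $x'$ minimize $Q$ among $x$ and the drawn points that lie in $D$.
> 2. *Descend.* Let $D'=\{z\in D:Q(z)\le Q(x')\}$ and $y=\mathrm{SF}(k-1,Q,x',D')$. If $y$ is $k\eta$-stationary for $Q$, return $y$.
> 3. *Flood.* Round $y$ to $\hat y$ by Lemma 2, applied to $Q$. Join two points of $\{z\in w_k\mathbb Z^n_+:Q(z)<Q(x')\}$ when their $\ell_\infty$ distance is at most $3w_k$. Explore the component $\mathcal C$ of $\hat y$ in this graph. If a vertex outside $G$ is reached, return it.
> 4. *Finish.* Let $x''$ minimize $Q$ on $\mathcal C$, and let
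> $$D''=\{z\in\Omega:Q(z)\le Q(x''),\ \operatorname{dist}_\infty(z,\mathcal C)\le w_k\}.$$
> Return $\mathrm{SF}(k-1,Q,x'',D'')$.

A call is *admissible* if the following conditions hold:

- $P$ is $P_0$ plus $K-k$ perturbations, and $P(x)\le P_0(x^0)$.
- $x\in D\subseteq\{z\in\Omega:P(z)\le P(x)\}$, and one evaluation decides membership in $D$.
- $D$ is closed under short moves within the level set:

$$y\in D,\quad z\in\Omega,\quad\|z-y\|_\infty\le3w_k,\quad P(z)\le P(x)\quad\Longrightarrow\quad z\in D.\tag{7}$$

Since $P\ge P_0$, an admissible call has $D\subseteq\mathcal L$.

**Lemma 3** *Assume (L). An admissible call makes only admissible calls. It returns a point $y\in D$ such that either (a) $P(y)\le P(x)-\delta_k$, or (b) $y$ is $(k+1)\eta$-stationary for $P$.*

*Proof* We use induction on $k$. For $k=0$, the segment in (L) lies in $D$ by repeated use of (7).

Let $k\ge1$. We have $P\le Q$ and $Q(x')\le Q(x)=P(x)$. Any $z$ with $Q(z)\le P(x)$ satisfies either (a) or $q(z)<\delta_k$. By (6), it follows that

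$$Q(z)\le P(x)\text{ and }z\text{ is }k\eta\text{-stationary for }Q\quad\Longrightarrow\quad z\text{ satisfies (a) or (b)}.\tag{8}$$

The call in Step 2 inherits admissibility from $D$. If the algorithm returns there, (8) applies. Otherwise $Q(y)\le Q(x')-\delta_{k-1}$ by induction, so

$$Q(\hat y)\le Q(x')-\tfrac34\delta_{k-1}.$$

By (7), $\hat y$ and all vertices reached in Step 3 belong to $D$. A vertex outside $G$ has $q>\delta_k$, and so satisfies (a).

Suppose that Step 4 is reached. Then $D''\subseteq D$ by (7). Consider any $z\in\Omega$ with $Q(z)\le Q(x'')$ and $\operatorname{dist}_\infty(z,\mathcal C)\le2w_k$. Its rounding $\hat z$ lies within $3w_k$ of $\mathcal C$, and

$$Q(\hat z)\le Q(x'')+\tfrac14\delta_{k-1}\le Q(\hat y)+\tfrac14\delta_{k-1}<Q(x').$$

Thus $\hat z\in\mathcal C$, which gives

$$z\in D''\qquad\text{and}\qquad Q(z)\ge Q(x'')-\tfrac14\delta_{k-1}.$$

Since $3w_{k-1}\le w_k$, the first conclusion shows that the last call is admissible. The second shows that this call cannot decrease $Q$ by $\delta_{k-1}$. It therefore returns a $k\eta$-stationary point for $Q$, and (8) applies. ∎

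**Lemma 4** *Assume (L), and let $A=B\sqrt{bn/\eta}$. A $\sigma$-stationary point for $P_0$ in $\mathcal L$ can be found with an expected number of evaluations at most*

$$C\Big(1+\frac{4\Delta}\eta\Big)7^n(4A)^{n/2}\sum_{j=0}^K2^j\big(1+B^{-(2-r)j/2}\sqrt V\big),\tag{9}$$

*where $C$ is an absolute constant.*

*Proof* Starting at $x^0$, repeatedly replace $x$ by $\mathrm{SF}(K,P_0,x,\{P_0\le P_0(x)\})$. By Lemma 3, a $\sigma$-stationary point is reached within $1+\Delta/\delta_K=1+4\Delta/\eta$ rounds. Each round makes at most $2^j$ calls of level $k=K-j$. We bound the cost of one such call, excluding its recursive calls. For $k=0$ this cost is constant.

Let $k\ge1$ and $u=B^{-(2-r)j}\le1$. The definitions give $\rho_i/w_k=2Aux_i+B\sqrt{2Kn}$. Since $K\le1/\eta$ and $A\ge3$, we have $1+2\rho_i/w_k\le4A(1+ux_i)$. Expanding the product and using (4),

$$|G|\le(4A)^n\prod_i(1+ux_i)\le(4A)^n(1+uV).$$

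Let $s=\lceil\sqrt{|G|}\rceil$, and order $G\cap D$ by increasing $Q$. The $l$th point can have $Q<Q(x')$ only if none of the first $l$ points was drawn. The expected number of such points is therefore at most

$$\sum_{l=1}^{|G|}(1-l/|G|)^s\le\frac{|G|}{s+1}\le\sqrt{|G|}.$$

Step 3 examines the neighbours of these points only, and each has at most $7^n$ neighbours. Conditionally on the past, the call thus costs at most $C7^n\sqrt{|G|}$ evaluations in expectation. Summing over the calls gives (9). ∎

**Proposition 1** *For $r=1$, a $\sigma$-stationary point for $P_0$ in $\mathcal L$ can be found with at most*

$$(1+\Delta)\sqrt V\,\big(2bn\sigma^{-1}\log(3V)\big)^{Cn}$$

*expected evaluations, where $C$ is an absolute constant.*

*Proof* Let $P$ and $x$ be as in (L), with $|x_i\partial_iP(x)|>\eta$. Multiply $x_i$ by $1\pm\tau$, choosing the descent sign. Since $x_i\le V$, semiconcavity shows that the new point $y$ satisfies

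$$P(y)\le P(x)-\eta\tau+bV^2\tau^2\qquad(0\le\tau\le\tfrac12).\tag{10}$$

Taking $\tau=\eta/(2bV^2)$ proves (L) whenever $B^{2K}\ge bV^2/\eta$.

Choose $B=4$ and the least such $K\ge1$. Then $K=O(\log(2bV/\sigma))$ and $2^K\le2\sqrt V(b/\eta)^{1/4}$. The sum in (9) is at most $2^{K+1}+(K+1)\sqrt V$, and the bound follows. ∎

Proposition 1 also applies to the unscaled problem. For $n=3$, the next result uses randomization to improve the exponent $2$ of [12] to $3/2$.

**Corollary 1** *Fix $n$. Let $F:\mathbb R^n\to\mathbb R$ have a $1$-Lipschitz gradient, with $F(0)-\inf F\le1$. A point with $\|\nabla F\|\le\epsilon$ can be found with $\epsilon^{-n/2}(\log\epsilon^{-1})^{O_n(1)}$ expected evaluations of $F$ and $\nabla F$.*

*Proof* Let $R=(2+\sqrt n)/\epsilon$, $x^0=2Re_n$ and $P_0(x)=F(x-x^0)+\|x-x^0\|^2/R^2$. On $\mathcal L$ we have $\|x-x^0\|\le R$, so $R\le x_i\le3R$. Apply Proposition 1 with $b=3$, $\sigma=1$ and $V=(1+3R)^n$. Its output satisfies $\|\nabla F(x-x^0)\|\le(\sqrt n+2)/R=\epsilon$. ∎

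### 2.3 Complexity Bounds for (1)

**Theorem 1** *Under Assumption 2.1, there are randomized algorithms that always return a first order solution, and whose expected number of evaluations is at most*

*(i) $e^{M/2}M^{O_n(1)}$ for fixed $n$;*

*(ii) $\exp\big(M/2+O(\sqrt{M\log M})\big)$ uniformly in $n$.*

*Proof* Use (3) with $\mu=\Delta/(M+1)$, so that $\sigma=\epsilon/(M+1)$, and let $b=\beta+1$. By Lemma 1, (4) holds with $V=(9R_0)^ne^{M+1}$. Proposition 1 gives (i).

For (ii), let $\Lambda=\sqrt{M\log M}$ and $U=9R_0e^\Lambda$. Starting at $x^0$, repeat the following round.

1. Set $J=\{i:x_i>U\}$. If $J\ne\emptyset$, apply Proposition 1 from the current point to the coordinates in $J$, keeping the others fixed.
2. If $|x_i\partial_iP_0(x)|\le\sigma$ for all $i\notin J$, stop. Otherwise take the step (10) in a violating coordinate, with $\sigma,U$ in place of $\eta,V$.

Neither step increases $P_0$, so the final point is a first order solution by Lemma 1. Each round except the last decreases $P_0$ by at least $\sigma^2/(4bU^2)$. Hence there are at most $e^{2\Lambda}M^{O(1)}$ rounds.

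By (2), $\omega(x_i)>\Lambda$ for $i\in J$ at the start of a round. Lemma 1 gives $|J|\le(M+1)/\Lambda$, and shows that the restricted problem satisfies (4) with $V=(9R_0)^{|J|}e^{M+1}$. One round therefore costs at most $e^{M/2}M^{O(M/\Lambda)}$ evaluations in expectation. Multiplying the two bounds proves (ii). ∎

For convex $H$, the large coordinates can be handled in polynomially many evaluations.

**Theorem 2** *Let Assumption 2.1 hold and let $H$ be convex. Suppose that $\psi'$ is locally Lipschitz on $(0,\infty)$ and that $t^2|\psi''(t)|$ is essentially bounded, as for $\varphi_2,\dots,\varphi_6$. Then a deterministic algorithm finds a first order solution with $O(\epsilon^{-4})$ evaluations, uniformly in $n$.*

*Proof* Use the preceding rounds with $\mu=\sigma=\epsilon/2$ and $\Lambda=1$. Then $|J|\le2M$ and $\|x\|_\infty\le9R_0e^{2M}$. We replace Proposition 1 by the following inner iteration.

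Let $\phi=\psi+\mu\omega$, and choose a constant $\Gamma\ge1$ with $t^2|\phi''(t)|\le\Gamma$ almost everywhere. For $d$ supported on $J$ with $\|d\|_\infty\le\frac12$, define the convex function

$$\Phi(d)=H(x+Xd)+\sum_{i=1}^n\phi(x_i)+\sum_{i\in J}\big(x_i\phi'(x_i)d_i+4\Gamma d_i^2\big).$$

The second derivative of $d_i\mapsto\phi(x_i+x_id_i)$ is at most $4\Gamma$ in absolute value. Thus, for $i\in J$,

$$P_0(x+Xd)\le\Phi(d)-2\Gamma\|d\|^2,\qquad|x_i\partial_iP_0(x+Xd)-\partial_i\Phi(d)|\le12\Gamma|d_i|.\tag{11}$$

The gradient of $\Phi$ has a Lipschitz constant $S=e^{O(M)}$, with $S\ge8$. We have $\Phi\ge\Phi(0)-\Delta$ and $\Phi(d)+\Phi(-d)\le2\Phi(0)+S\|d\|^2$, so the range of $\Phi$ has length $e^{O(M)}$.

The center of gravity method minimizes a convex function with range of length $W$ on a convex body in $\mathbb R^l$, to accuracy $\nu$, in $O(l\log(2+W/\nu))$ evaluations [5, Theorem 2.1]. Hence $O(M^2)$ evaluations give $d$ with

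$$\Phi(d)\le\min\{\Phi(0),\ \min\Phi+\sigma^2/(32S)\}.$$

Replace $x$ by $x+Xd$. If $\|d\|>\sigma/(48\Gamma)$, then $P_0$ has decreased by at least a constant times $\epsilon^2$, and we repeat. Otherwise $|\partial_i\Phi(d)|\le\sigma/4$ for $i\in J$, since a coordinate step of length $\sigma/(4S)$ would otherwise contradict the accuracy of $d$. By (11), the new point is then $\sigma$-stationary in the coordinates $J$.

Step 2 of each nonfinal round also gains a constant times $\epsilon^2$. So $O(\epsilon^{-2})$ convex problems are solved in total, each with $O(M^2)$ evaluations. ∎

## 3 Second Order Method

**Assumption 3.1** $\nabla^2H$ is $\gamma$-Lipschitz on $\Omega$. Moreover, $\psi$ is $C^3$ on $(0,\infty)$, and $t^3|\psi'''(t)|/(1+t)$ is bounded.

The condition on $\psi$ holds for $\varphi_1,\varphi_2,\varphi_3$.

**Theorem 3** *Fix $n$, and let Assumptions 2.1 and 3.1 hold. A randomized algorithm always returns a second order solution, using at most $\exp(M/2+O_n(\sqrt M))$ evaluations in expectation.*

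*Proof* Take $P_0,\mu,\sigma,b,V$ as in Theorem 1(i). Let $r=2$, $B=e^{\sqrt M}$ and $K=\lceil4\sqrt M\rceil$.

We verify (L). Perturbations do not affect third order remainders. Taylor's theorem therefore gives a constant $\Gamma\ge1$ such that, for $x\in\mathcal L$, $\|d\|=1$ and $0\le\tau\le\frac12$,

$$P(x+\tau Xd)\le P(x)+\tau\langle X\nabla P(x),d\rangle+\frac{\tau^2}2d^TX\nabla^2P(x)Xd+\Gamma V^3\tau^3.$$

If the first order condition fails, use (10). If the second order condition fails, choose $d$ with $d^TX\nabla^2P(x)Xd<-2\eta$ and $\langle X\nabla P(x),d\rangle\le0$. The step $\tau=\eta/(2\Gamma V^3)$ gains at least $\eta^3/(8\Gamma^2V^6)$, and $P\le P(x)$ along it. Since $V=O_n(e^M)$, $1/\eta=M^{O(1)}$ and $\delta_0\le e^{-8M}$, both gains exceed $\delta_0$ for small $\epsilon$.

The bound (9) is now at most $M^{O_n(1)}B^{n/2}2^K\sqrt V=\exp(M/2+O_n(\sqrt M))$. The output is a first order solution by Lemma 1. By (2), it also satisfies

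$$X\nabla^2f(x)X\succeq-(2\sigma+\mu)I_n\succeq-2\epsilon I_n\succeq-\sqrt\epsilon\,I_n.\qquad∎$$

## 4 Lower Bound

**Assumption 4.1** $\psi$ is $C^\infty$ for large $t$, and $\psi^{(k)}(t)=O(t^{p-k})$ as $t\to\infty$ for each $k\ge0$.

All six penalties satisfy this assumption. In this section $n\ge2$, and an evaluation returns the value and all derivatives of $H$.

Hiding a narrow valley is an idea of Vavasis [14]. Bubeck and Mikulincer [6] extended it to randomized algorithms using the unpredictable paths of [2]. Our random slopes follow Häggström and Mossel [11]. What is specific to scaled stationarity is the descent rate: a diagonal valley needs to lose only about $2\epsilon\log N$ in height over a length $N$.

### 4.1 The Hard Instances

Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Let

$$\Theta(u)=\int_0^u(1-\chi(\tau-2))\,d\tau.$$

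Then $\Theta$ is nondecreasing, equals $u$ for $u\le2$, is constant for $u\ge3$, and is at most $3$.

Set $m=M/2-4$ and $\kappa=1/(m+3)=2/(M-2)$. For $t>-2$, define

$$\ell(t)=\log(1+t/2),\qquad h(t)=\kappa\big[3-\Theta(\ell(t)-m)\big]+3\chi(-t).$$

The function $h$ has the following properties:

- $h(0)=1$, $h>1$ for $t<0$, and $h\ge4$ for $t\le-1$.
- If $t\ge0$ and $\ell(t)\le m$, then $h(t)\ge3\kappa$ and $h'(t)=-\kappa/(t+2)$.
- $h$ attains its minimum for all large $t$, and $0\le\min h\le\kappa$.

Let $N=2^L$ be the largest power of two not exceeding $e^m$, so that $L+1\le M$. For each interval $I=[l2^j,(l+1)2^j)$ with integers $l\ge0$ and $0\le j\le L$, draw an independent uniform $\xi_I\in[0,M^{-2}]$. Put

$$g(t)=\sum_I\xi_I\int_I\chi(t-\tau)\,d\tau.$$

Then $g=0$ on $(-\infty,0]$, $0\le g'\le1/M$, and $|g^{(k)}|\le\|\chi^{(k)}\|_{L^1}$ for $k\ge1$.

For $z\in\mathbb R^n$, define $t$ and $s$ by $z_1=3+t-s$ and $z_2=3+t+s$. Let

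$$F(z)=\Theta\Big(h(t)+(s-g(t))^2+\sum_{i\ge3}(z_i-3)^2\Big)\tag{12}$$

for $t>-2$, and $F(z)=\Theta(3)$ for $t\le-1$. The two definitions agree on their overlap. Wherever $F$ is not locally constant, we have $t\ge-1$ and the argument of $\Theta$ is at most $3$. Hence each derivative of $F$ is bounded in operator norm, independently of $M$, $n$ and $\xi$.

Finally, define

$$H(x)=\Delta F(x/a)-\sum_{i=1}^n\chi(x_i/a-1)\psi(x_i),\qquad x^0=3ae_n.\tag{13}$$

For large $a$, Assumption 4.1 gives $H\in C^\infty$ and $\|D^kH\|=O(a^{p-k})$ for each $k\ge1$. Fix $a$, depending only on $\psi$ and $\Delta$, so that $\nabla H$ and $\nabla^2H$ are $1$-Lipschitz. If $\varphi$ is bounded, then so is $H$.

**Lemma 5** *For (13), $f$ attains its minimum, and $0\le\min f\le f(x^0)=\Delta$. Suppose that $x$ is a first order solution, or that $f(x)\le\min f+\epsilon$. Then $z=x/a$ satisfies $t>N$ and $|s-g(t)|\le1$.*

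*Proof* We have

$$f(x)=\Delta F(z)+\sum_i(1-\chi(z_i-1))\psi(x_i)\ge\Delta F(z).$$

If $F(z)\le1$, then $t\ge0$, $|s-g(t)|\le1$ and $|z_i-3|\le1$ for $i\ge3$. In particular $|s|\le1+t/M$, so

$$z_i\ge2\ \text{ for all }i,\qquad z_1,z_2\ge(t+2)(1-1/M).$$

At such points, $f(x)$ and $\Delta F(x/a)$ have the same value and gradient. It follows that $f(x^0)=\Delta$ and $\min f=\Delta\min h\le\Delta\kappa$.

Both kinds of points in the statement have $F(z)\le1$. Suppose that such a point has $\ell(t)\le m$. Then $f(x)\ge3\kappa\Delta>\min f+\epsilon$, so $x$ must be a first order solution. This means that $|z_i\partial_iF(z)|\le1/M$ for all $i$. Differentiating (12) along $(1-g'(t),1+g'(t),0,\dots,0)$ gives

$$\frac\kappa{t+2}=|h'(t)|\le\frac1M\Big(\frac{1-g'(t)}{z_1}+\frac{1+g'(t)}{z_2}\Big)\le\frac2{(M-1)(t+2)}.$$

This contradicts $\kappa=2/(M-2)$. Hence $\ell(t)>m$, and $t>2(e^m-1)\ge N$. ∎

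### 4.2 The Cost of Following the Valley

Call a query a *hit* if $|s-g(t)|\le2$, and a *miss* otherwise. Near a miss, $F$ equals the constant $\Theta(3)$.

**Lemma 6** *Let $v$ be the power of two in $[256M^3,512M^3)$. For any deterministic algorithm, the probability that one of its first $N/(10v)$ queries is a hit with $t\ge N$ is at most $1/4$.*

*Proof* Let $\mathcal G_T$ be generated by the $\xi_I$ with $\inf I<T$. It determines the answers to all queries with $t\le T$.

Let $T\ge0$ be a multiple of $2^j$, where $j\le L$. For $t\ge T+2^j+1$, the interval $I=[T,T+2^j)$ contributes $2^j\xi_I$ to $g(t)$. This term is uniform on an interval of length $2^j/M^2$, and is independent of $\mathcal G_T$ and of the other terms. So any $\mathcal G_T$-measurable query with such a $t$ satisfies

$$\Pr(\text{hit}\mid\mathcal G_T)\le4M^2/2^j.\tag{14}$$

Let $t_i$ be the $t$-coordinate of query $i$. Define a *front* by $T_0=0$ and $T_i=T_{i-1}+v+J_i$, where the *jump* $J_i$ is $(t_i-T_{i-1})_+$ for a hit and $0$ for a miss. For $\log_2v\le j\le L$, say that a jump has *class $j$* if $2^{j+2}\le J_i<2^{j+3}$, with no upper limit when $j=L$. All other jumps are smaller than $4v$.

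Fix a class $j$ and a block $[T-2^j,T)\subseteq[0,N)$, with $T$ a multiple of $2^j$. Consider a modified run in which every query with $t>T$ is answered, and counted, as a miss. This run is $\mathcal G_T$-measurable. It makes at most $2^j/v$ queries while its front lies in the block.

If $T_{i-1}<T$ in the true run, then every earlier hit had $t\le T$. The two runs therefore have the same front $T_{i-1}$ and the same $i$th query. A jump of class $j$ from the block requires a hit with $t_i\ge T+3\cdot2^j$. By (14) and a union bound, such a jump occurs with probability at most $4M^2/v$. It occurs at most once, since it leaves the block.

Let $Z$ be the sum of $\min\{J_i,N\}$ over all classified jumps with $T_{i-1}<N$. Summing over blocks and classes,

$$\mathbb EZ\le\sum_j\frac N{2^j}\,2^{j+3}\,\frac{4M^2}v\le\frac{32M^3N}v\le\frac N8.$$

So $Z<N/2$ with probability at least $3/4$. On that event, the first $i$ with $T_i\ge N$ satisfies $N\le5vi+Z$, and hence $i>N/(10v)$. ∎

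**Theorem 4** *Let Assumption 4.1 hold and fix $\Delta>0$. There are $R_0\ge1$ and $c>0$ with the following property. For every $n\ge2$, every small $\epsilon$, and every randomized algorithm making at most $cM^{-3}e^{M/2}$ evaluations, there is an instance of (1) such that:*

*(i) Assumption 2.1 holds with $\beta=1$, $H$ is $C^\infty$ with a $1$-Lipschitz Hessian, and $f$ attains its minimum;*

*(ii) with probability at least $3/4$, the output is neither a first order solution nor an $\epsilon$ global minimizer.*

*Proof* Use (13), and regard the output as one more query. Since $N\ge e^{M/2-4}/2$, for a small constant $c$ the total number of queries is at most $N/(10v)$. For each choice of the algorithm's random bits, Lemmas 5 and 6 bound its success probability over $\xi$ by $1/4$. Averaging gives a fixed $\xi$ with the same bound. ∎

**Remark 1** On $\mathbb R^n_+$, the first order algorithm of [3] is $x^{k+1}=\max\{x^k/2,\ x^k-\nabla f(x^k)/\beta\}$. Apply it to (13) with a valley along the first axis:

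$$t=z_1-3,\qquad F(z)=\Theta\Big(h(t)+\sum_{i\ge2}(z_i-3)^2\Big),\qquad m=M-4,\qquad\kappa=\frac1{M-1}.$$

Only $z_1$ moves. While $\ell(t)\le m$, we have $|z_1\partial_1F|>\kappa>1/M$ and $h\ge3\kappa$. The iterate is then neither a first order solution nor an $\epsilon$ global minimizer. Each step increases $(t+2)^2$ by $O(\epsilon)$, and this quantity must exceed $4e^{2m}$. For small $\epsilon$, the algorithm therefore needs at least $e^{2M}$ iterations.

## 5 Final Remarks

Let $\mathcal N_n(\epsilon)$ be the least worst-case expected number of evaluations of an algorithm that always returns a first order solution under Assumption 2.1. Take any of the six penalties, any $\beta\ge1$, and a fixed $R_0$ at least as large as in Theorem 4. Theorems 1 and 4, with Markov's inequality, give

$$\lim_{\epsilon\to0}\ \epsilon\log\mathcal N_n(\epsilon)=\frac\Delta2\qquad\text{uniformly in }n\ge2.$$

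For fixed $n$, the upper and lower bounds differ only by a power of $1/\epsilon$. By Theorem 3, the same limit holds for second order solutions when $n\ge2$ is fixed and Assumption 3.1 holds with $\gamma\ge1$. Thus the polynomial bounds of [3] depend essentially on the level set assumption for general $H$. Under the hypotheses of Theorem 2, a polynomial first order bound survives without it.

Our sharp upper bounds use randomization. We do not know whether deterministic algorithms can attain the constant $\frac12$ in every dimension. We have also proved the second order bound only in fixed dimension.
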